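\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bdf}{\boldsymbol{f}}
\newcommand{\tdT}{\tilde{\boldsymbol{T}}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\err}{\operatorname{err}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A Counting Proof of No Free Lunch\\ for Compositional Generalization}
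\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compositional generalization (CG) asks a learner to handle combinations of concepts that are absent from its training data. The No Free Lunch theorem of Fu, Zhang, Lu and Zheng says that the probability of recovering the true compositional rule, summed over all rules, is the same for any two convergent methods. Their argument is an induction with a Bayes update at every step. We give: 1) a one-line proof, which shows that the sum is the number of distinct training distributions; 2) a statement without their injectivity, expressiveness and equal-size hypotheses; and 3) the exact range of validity. Convergence must mean that the learned rule regenerates the training distribution, which is how the original argument treats it. If it means only zero training loss, as the printed assumption says, the equality is false, and we give a counterexample.
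\end{abstract}

\section{Introduction}

A learner generalizes compositionally if, having seen red squares and blue circles, it can deal with red circles. Guarantees of this kind are known when the data have a prescribed structure \citep{wiedemer}. Fu, Zhang, Lu and Zheng \citep{fu} study what happens without such structure. Their leading result, Theorem 4.5 of that paper, is a No Free Lunch (NFL) theorem: in total over all compositional rules, one convergent method identifies the rule exactly as often as another.

Their argument compares two methods while the training combinations are revealed one at a time, and it never evaluates the sum being compared. We start from the question \textit{what does this sum count?} The answer has three consequences.

\textbf{1) A one-line proof.} Put two rules in the same class if they produce the same training distribution. A convergent method spreads one unit of probability over each class. \textit{The sum is therefore the number of classes} (Theorem~\ref{thm:nfl}).

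\textbf{2) Fewer hypotheses.} Only convergence is used. The other two parts of the original assumption can be dropped, and so can the requirement that the two function spaces have equal size.

\textbf{3) The meaning of convergence.} In \citep{fu}, convergence is written as a condition on the loss, while the proof relies on a condition on the learned rule. We assume the latter. \textit{With the loss condition alone the theorem is false} (Proposition~\ref{prop:counter}). In the finite setting of \citep{fu}, no further method can be added to those covered by our theorem without breaking the equality (Corollary~\ref{cor:exact}).

\section{Motivation and Related Works}

The relevant work falls into two groups: \textbf{invariance results for CG}, which supply the statement, and \textbf{counting arguments}, which supply the technique.

The problem and the theorem are due to \citep{fu}. Fu and Zheng \citep{fuzheng} later proposed a measure, for distributional CG, on which different methods coincide.

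The technique is classical, and we claim no novelty for it. 1) The hypotheses that agree with given data form Mitchell's version space \citep{mitchell}. Summing over targets with the data held fixed underlies the NFL theorems of Schaffer \citep{schaffer} and Wolpert \citep{wolpert}; see \citep{ebtekar} for a recent account. 2) The calculation closest to ours is Smith's \citep{smith}, in quantitative information flow. If a uniform secret is passed through a deterministic program, the best chance of guessing it from the output is the number of possible outputs divided by the number of secrets. 3) Yang, Li, Ben-David and Srebro \citep{yang} use targets with identical observations to limit exact identification in domain generalization.

\textbf{Our observation is that the NFL theorem for CG is Smith's count, with the rule as the secret and the training distribution as the output, and that every convergent method is an optimal guesser.} No cited result is used in the proofs below.

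\section{Problem Definition}

We recall the setting of \citep{fu}: first the learning model (Section~\ref{sec:prelim}), then the family of tasks (Section~\ref{sec:cg}).

\subsection{Preliminary}
\label{sec:prelim}

\textbf{Distribution split} \quad Let $E=A\times B$ be the set of combinations of two concepts. Each point of the data space $\cZ$ belongs to one combination, and each $e\in E$ has a distribution $\bP_e$ on its own points. Fix a partition $E=S\sqcup U$ into seen and unseen combinations. The learner receives the \emph{support distribution} $\bP_S=(\bP_e)_{e\in S}$.

\textbf{Learning algorithm} \quad A function space $\cF$ consists of losses $f:\cZ\to[0,\infty)$, and $\err(\bP,f)=\mathbb{E}_{z\sim\bP}f(z)$. An algorithm $\cA$ maps $\bP_S$ to a distribution on $\cF$, from which its output $\bdf_S$ is drawn.

\textbf{Conventions} \quad Since the theorem adds up point probabilities, output distributions are taken to be discrete. This is automatic for finite $\cF$, the case treated in \citep{fu}, whose proof gives each function probability $1/|\cF|$. We do not require $\cF$ to be finite. Sums of nonnegative terms, and the counts they equal, take values in $[0,\infty]$.

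\subsection{Compositional Generalization}
\label{sec:cg}

\begin{definition}[Compositional rule \citep{fu}]
\label{def:rule}
A rule for distributions $(\bP_e)_{e\in E}$ with disjoint supports is a family $T$ of measurable bijections $T_{e\to e'}:\supp\bP_e\to\supp\bP_{e'}$, where $T_{e\to e'}$ carries $\bP_e$ to $\bP_{e'}$ and $T_{e\to e}$ is the identity.
\end{definition}

Fix a base combination $e_0\in S$ and a base distribution $\bP_{e_0}$. A rule then generates its task by pushforward: $\bP_e^{(T)}=(T_{e_0\to e})_*\bP_{e_0}$. Let $\cT$ be the set of rules under consideration. It may be all rules, as in \citep{fu}, or any nonempty subset. Write
\[
\cP=\{\bP_S^{(T)}:T\in\cT\},
\qquad
\cT_p=\{T\in\cT:\bP_S^{(T)}=p\}\quad(p\in\cP).
\]
Thus $\cP$ is the set of inputs that a learner can receive, and the sets $\cT_p$ partition $\cT$. Neither depends on the learner.

\section{No free lunch theorem}

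To ask whether a method has found the rule, one has to read a rule from its output. In \citep{fu} this is done by a surrogate map $f\mapsto(\tilde f,\tilde T_f)$. The errors of $f$ on the seen distributions are required to equal those of $\tilde f$ on the corresponding distributions generated by $\tilde T_f$. We need only the second component of this map.

\begin{definition}[Method and score]
A method $M$ consists of a pair $(\cA,\cF)$ and a map $f\mapsto\tilde T_f$ from $\cF$ to $\cT$. Its learned rule is $\tdT=\tilde T_{\bdf_S}$. We write $\Pr(\,\cdot\mid M,p)$ for probabilities when $M$ is run on the input $p$. Its score is
\[
W(M)=\sum_{T\in\cT}\Pr\bigl(\tdT=T\mid M,\bP_S^{(T)}\bigr).
\]
\end{definition}

Theorem 4.5 of \citep{fu} asserts that $W(M_1)=W(M_2)$ if $|\cF_1|=|\cF_2|$ and both methods meet three conditions (Assumption 4.2 there):
\begin{itemize}
\item[$(i)$] The map $f\mapsto\tilde T_f$ is injective on the support of $\bdf_S$.
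\item[$(ii)$] Every $\bP_e^{(T)}$ admits a function in $\cF$ with zero error, and every rule equals $\tilde T_f$ for some $f\in\cF$.
\item[$(iii)$] Training converges: $\bdf_S$ has zero error on $\bP_e$ for each $e\in S$.
\end{itemize}
We keep only convergence, stated for the learned rule.

\begin{assumption}[Convergence]
\label{ass:conv}
The learned rule regenerates the distribution it was trained on. That is, $\Pr(\tdT\in\cT_p\mid M,p)=1$ for every $p\in\cP$.
\end{assumption}

\begin{remark}
The original proof relies on this property. Its step $(\Diamond)$ \citep[Appendix B]{fu} conditions on the \emph{learned} rule being $T$ and takes the \emph{observed} distribution at a seen combination to be the one generated by $T$. The wording of $(iii)$ does not by itself justify this. Section~\ref{sec:conv} determines when it does, and shows that no proof can avoid the property.
\end{remark}

\begin{theorem}
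\label{thm:nfl}
For every split $E=S\sqcup U$, every method satisfying Assumption~\ref{ass:conv} has score $|\cP|$. In particular, for any two such methods, whatever the sizes of their function spaces,
\[
\sum_{T\in\cT}\Pr\bigl(\tdT=T\mid M_1,\bP_S^{(T)}\bigr)
=\sum_{T\in\cT}\Pr\bigl(\tdT=T\mid M_2,\bP_S^{(T)}\bigr).
\]
\end{theorem}

\begin{proof}
All rules in $\cT_p$ give the method the same input $p$. Grouping the terms by $p$, adding the probabilities of disjoint events, and applying Assumption~\ref{ass:conv}, we get
\begin{equation}
\label{eq:count}
W(M)=\sum_{p\in\cP}\sum_{T\in\cT_p}\Pr(\tdT=T\mid M,p)
=\sum_{p\in\cP}\Pr(\tdT\in\cT_p\mid M,p)
=|\cP|.
\end{equation}
The right side does not depend on $M$.
\end{proof}

\textbf{Interpretation} \quad A deterministic convergent method picks one rule from each class $\cT_p$. It is right on that rule and wrong on the rest of the class. A different method picks different rules, but equally many. The trade-off is also local: a gain on one rule is paid for by rules with the same support distribution.

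\textbf{Compared with prior works} \quad \textbf{1) The original proof.} The argument in \citep{fu} starts from $S=\emptyset$, where it uses $(i)$, $(ii)$ and $|\cF_1|=|\cF_2|$ and treats the output as uniform. It then adds one combination at a time, applies Bayes' rule, and moves the resulting ratio outside the sum over $T$. This requires a probability model for the observed distributions. It also requires the ratio to be independent of both $T$ and the method, which is not verified there. Equation~\eqref{eq:count} needs no induction, prior or Bayes update, and it gives the value of the sum. \textbf{2) Classical NFL proofs.} The usual count, as in \citep{ebtekar}, shows that each label at an unseen point occurs equally often among the consistent targets. This needs a symmetric family of targets. For exact recovery that step is unnecessary, so $\cT$ can be arbitrary and the classes can have different sizes.

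\section{The Convergence Assumption}
\label{sec:conv}

The proof of the theorem is complete. This section shows that its hypothesis cannot be weakened, and then relates that hypothesis to zero training loss.

\subsection{Necessity}

\begin{corollary}
\label{cor:exact}
Let $M$ be any method, convergent or not.
\begin{itemize}
\item[(1)] If $\cP$ is finite, then $W(M)\le|\cP|$, with equality if and only if $M$ satisfies Assumption~\ref{ass:conv}.
\item[(2)] Among any $k$ distinct rules with the same support distribution, there is one that $M$ recovers with probability at most $1/k$.
\end{itemize}
\end{corollary}

\begin{proof}
The first two equalities in \eqref{eq:count} hold for every method. They write $W(M)$ as a sum of $|\cP|$ probabilities, and Assumption~\ref{ass:conv} says that each of these is $1$. This gives (1). In (2), the $k$ success events are disjoint events under the same law $\Pr(\,\cdot\mid M,p)$.
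\end{proof}

\begin{remark}
By (2), the qualitative message of \citep{fu} needs no assumption on the method. Once two rules share a support distribution, no method recovers every rule.
\end{remark}

\subsection{Zero training loss}

\begin{proposition}
\label{prop:counter}
There is a finite CG problem, with $\cT$ the set of all rules, on which two methods with the same function space satisfy $(i)$--$(iii)$ as worded and have scores $1$ and $4$.
\end{proposition}

\textbf{Proof Sketch} \quad Zero error depends only on which points have positive mass, whereas a rule also determines their weights. If the rules differ only in the weights, a method can ignore its input and still have zero error. Appendix~\ref{app:counter} gives the construction.

This failure occurs exactly when the loss cannot detect a wrong rule, in the following sense.

\begin{definition}
A function $f$ \emph{fits} $p=(p_e)_{e\in S}$ if $\err(p_e,f)=0$ for all $e\in S$. A space $\cF$, with its map $f\mapsto\tilde T_f$, is \emph{faithful} if $\tilde T_f\in\cT_p$ whenever $f\in\cF$ fits $p\in\cP$.
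\end{definition}

On a faithful space, $(iii)$ implies Assumption~\ref{ass:conv}. For such spaces Theorem~\ref{thm:nfl} therefore gives the theorem of \citep{fu} exactly as printed. There is also a converse.

\begin{proposition}
\label{prop:faithful}
Let $\cP$ be finite. Suppose that each $T\in\cT$ has a function $f_T\in\cF$ that fits $\bP_S^{(T)}$ and satisfies $\tilde T_{f_T}=T$. Then all algorithms on $\cF$ satisfying $(i)$ and $(iii)$ have the same score if and only if $\cF$ is faithful.
\end{proposition}

\textbf{Proof Sketch} \quad If a function fits $p$ but carries a rule outside $\cT_p$, returning it on $p$ keeps the loss at zero and costs one unit of score. See Appendix~\ref{app:faithful}.

\begin{example}[Noiseless classification]
Let $X$ be finite and $\cZ=E\times X\times\{1,\dots,k\}$. Consider all labelings $h:E\times X\to\{1,\dots,k\}$ with a prescribed restriction $h(e_0,\cdot)$. In task $h$, the distribution $\bP_e$ is uniform on the points $(e,x,h(e,x))$, and the rule $T^h$ sends $(e,x,h(e,x))$ to $(e',x,h(e',x))$. Attach $T^h$ to the zero-one loss $f_h(e,x,y)=\mathbf 1[y\ne h(e,x)]$.

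Now $f_h$ fits the support distribution of task $g$ exactly when $h=g$ on $S\times X$, that is, when the two tasks have the same support distribution. So the space is faithful. Every method on it with zero training error has score $k^{|X|(|S|-1)}$. As there are $k^{|X|(|E|-1)}$ tasks, its average chance of recovery is $k^{-|X||U|}$, the same as guessing every unseen label at random.
\end{example}

\section{Conclusion}

The sum in the NFL theorem for CG counts the support distributions that the rules can generate, and one regrouping of its terms proves this (Theorem~\ref{thm:nfl}). When the count is finite, it is attained precisely by the methods whose learned rule regenerates their input (Corollary~\ref{cor:exact}). Zero training loss guarantees this on faithful function spaces, but not in general (Propositions~\ref{prop:counter} and~\ref{prop:faithful}).

\section{Limitation}

1) We prove the theorem with convergence in the sense of Assumption~\ref{ass:conv}. The version that assumes only zero loss on an arbitrary function space is false. 2) Discreteness matters: a method whose learned rule has no atoms scores $0$, however well it fits. 3) The score measures exact recovery of the rule, not the size of the error on unseen combinations. We do not treat the generalization bound or the generative effect of \citep{fu}. 4) Only the abstract of \citep{fuzheng} was available to us, so we have not compared our proof with the arguments in that paper.

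\appendix

\section{Zero Training Loss}

\subsection{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}

\begin{proof}
\textbf{1) The tasks.} Take $|A|=|B|=2$, and let $S$ consist of $e_0$ and two other combinations. Let $\cZ=(E\times\{0,1\})\cup\{*\}$, where $(e,y)$ belongs to combination $e$ and $*$ belongs to $e_0$. The base distribution gives masses $1/3$, $2/3$ and $0$ to $(e_0,0)$, $(e_0,1)$ and $*$.

For $h:E\to\{0,1\}$ with $h(e_0)=0$, define
\[
T^h_{e\to e'}(e,y)=\bigl(e',\,y\oplus h(e)\oplus h(e')\bigr),
\]
where $\oplus$ is addition modulo $2$. Under $T^h$, combination $e$ has mass $1/3$ at $(e,h(e))$ and mass $2/3$ at $(e,1-h(e))$. These eight rules are all the rules with this base. Indeed, each of the other three combinations must place the two masses on its two points, and the bijections are then forced because the masses differ. The support distribution of $T^h$ determines $h|_S$.

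\textbf{2) The function space.} Let $\cF$ consist of eight functions $f_h$ that vanish on $E\times\{0,1\}$ and take distinct positive values at $*$. Give $f_h$ the surrogate $(f_h,T^h)$. Every function has zero error on every distribution of every task, so the surrogate identities read $0=0$. The map $f_h\mapsto T^h$ is a bijection from $\cF$ to $\cT$. Hence $(i)$--$(iii)$ hold for every algorithm on $\cF$.

\textbf{3) The algorithms.} The first always returns the function indexed by $h\equiv0$. It is right on one rule, so its score is $1$. The second reads $h|_S$ from its input, extends it by $0$ on $U$, and returns the corresponding function. It is right on the four rules with $h|_U=0$, so its score is $4$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:faithful}}
\label{app:faithful}

\begin{proof}
Suppose $\cF$ is faithful. Under $(iii)$, the output on input $p$ fits $p$ almost surely, so its rule lies in $\cT_p$ almost surely. Theorem~\ref{thm:nfl} gives the score $|\cP|$.

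Suppose instead that some $g\in\cF$ fits some $q\in\cP$ while $\tilde T_g\notin\cT_q$. Choose $T_p\in\cT_p$ for each $p\in\cP$, and let $\cA_1$ return $f_{T_p}$ on input $p$. Let $\cA_2$ do the same, except that it returns $g$ on input $q$. Both satisfy $(iii)$. Both satisfy $(i)$, since each output distribution is a point mass. By the first two equalities in \eqref{eq:count}, their scores are $|\cP|$ and $|\cP|-1$.
\end{proof}

\section{Equality of Rules}

Definition 4.4 of \citep{fu} can be read as identifying two rules whose maps $T_{e\to e'}$ agree for all $e,e'\in S$. The support distribution depends only on these maps. Theorem~\ref{thm:nfl} and its proof therefore hold unchanged with $\cT$ replaced by the set of equivalence classes.

One could also sum over all individual rules and count agreement on $S$ as success. Any two equivalence classes inside $\cT_p$ then have the same size $m_p$, because overwriting the maps indexed by $S\times S$ preserves Definition~\ref{def:rule} and is a bijection between the classes. Under Assumption~\ref{ass:conv}, the inner sum in \eqref{eq:count} becomes $m_p$. The score is $\sum_{p\in\cP}m_p$, again independent of the method.

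\end{document}
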